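# DEGREE AND GENUS LOWER BOUNDS FOR RATIONAL PROJECTIVE LEGENDRE TRANSFORMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Lagarias's projective Legendre transform is a rational map from the interior of a polytope onto the interior of its polar, and it straightens the trajectories of Karmarkar's algorithm. Every logarithmically homogeneous self-concordant barrier with rational gradient gives a transform of the same kind. We bound how much simpler such a transform can be. On every convex polygon with $m\ge12$ sides, its generic trajectory has geometric genus at least $\binom{m-2}{2}$. The logarithmic barrier attains this value, and for $m\ge13$ only weighted logarithmic barriers do. If the barrier is a linear combination of logarithms of polynomials, with coefficients of either sign, then the inverse transform on an $m$-gon has at least $m^2/120$ sheets, and the generic trajectory in a 3-polytope with $m$ facets has degree at least $m^2/120$. For the logarithmic barrier both numbers equal $\binom{m-1}{2}$. In every dimension, the inverse transform can be rational only on a simplex.

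## 1. INTRODUCTION

Let $P=\{x\in\mathbf R^n:\langle a_j,x\rangle\ge b_j,\ 1\le j\le m\}$ be a bounded polytope with $m$ facets, where $n\ge2$ and $0\in\operatorname{Int}(P)$. Lagarias [L] used the logarithmic barrier to construct a rational bijection $\operatorname{Int}(P)\to\operatorname{Int}(P^\circ)$ that carries projective scaling trajectories to chords. He deduced that these trajectories lie on algebraic curves. The curves become complicated as $m$ grows, and the inverse map is in general only algebraic. We ask whether another barrier could do better.

Let $C\subset\mathbf R^{n+1}$ be the cone over $P$, with facet forms $\ell_j=\langle a_j,x\rangle-b_jx_0$. A *normal barrier* is a self-concordant barrier $F$ for $C$ such that $F(t\mathbf x)=F(\mathbf x)-\nu\log t$. The map $g=-\nabla F$ is then a bijection from $\operatorname{Int}(C)$ to the interior of the dual cone [NN]. Its projectivization is the *projective Legendre transform of $F$*. With $f(x)=F(1,x)$, it is

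$$\psi_F(x)=\frac{\nabla f(x)}{\nu+\langle\nabla f(x),x\rangle},\qquad \psi_F:\operatorname{Int}(P)\to\operatorname{Int}(P^\circ).\tag{1.1}$$

The *trajectories* of $F$ are the preimages of lines. They are the central paths on the bounded affine slices of $C$. The case $F=-\sum\log\ell_j$ is that of [L].

We call a normal barrier *rational* if its gradient is rational. It is of *logarithmic type* if

$$F=-\sum_i w_i\log p_i\tag{1.2}$$

for homogeneous polynomials $p_i$ and real numbers $w_i$ of either sign. Negative coefficients occur naturally. For example, the universal barrier of $C$, given by its characteristic function [G], is the logarithm of a quotient of polynomials.

For rational $F$, regard $\psi_F$ as a rational map of complex projective spaces. Let $\delta_k(F)$ be the degree of the preimage of a generic subspace of codimension $k$. Thus $\delta_{n-1}$ is the degree of a generic trajectory, and $\delta_n$ is the number of sheets of the inverse. Let $\gamma(F)$ be the geometric genus of a generic plane section of the preimage of a generic hyperplane. For polygons this is the genus of a generic trajectory.

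Our first main result is exact. In §4 we prove that every rational barrier on a polytope with $m\ge12$ facets satisfies

$$\gamma(F)\ge\binom{m-2}{2}.\tag{1.3}$$

Equality holds for the barriers $-\sum w_j\log\ell_j$, and when $m\ge13$ it holds for no others.

Our second main result, proved in §5, is that every barrier of logarithmic type satisfies

$$\delta_2(F)\ge m^2/120.\tag{1.4}$$

The logarithmic barrier has $\delta_2=\binom{m-1}2$. Within this class, therefore, Lagarias's construction can be improved by at most a constant factor, both in the number of sheets for a polygon and in the degree of the trajectories for a 3-polytope. An example in §6 shows that a small improvement is possible.

For arbitrary rational barriers we prove the weaker bound $\delta_2\ge m-2$. Its proof also shows that only simplices have a rational barrier with a rational inverse transform.

The algebraic study of these trajectories began with Bayer and Lagarias [BL]. De Loera, Sturmfels and Vinzant [DSV] computed the degree and arithmetic genus of the central curve of the logarithmic barrier. In algebraic geometry $\psi_F$ is called a polar map, and birational polar maps are studied in [Do, Br, EKP]. The closest earlier work is that of Fassarella and Pereira [FP], which extends [DP]. They show that the degrees $\delta_k$ associated to (1.2) do not depend on the exponents when these are positive, and do not decrease when factors are added. This settles the question about degrees for positive exponents. They also show that with mixed signs the degree can drop to one, however many factors there are. We must control this cancellation, allowing auxiliary curves of any degree and with any singularities.

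The proof of (1.3) refines the classical use of adjunction to obstruct the contraction of plane curves (see [CC]). The proof of (1.4) uses Miyaoka's inequality, in the spirit of Hirzebruch's work on line arrangements [H] and Miyaoka's bound on the number of singular points of a surface [M].

§2 reduces the problems to the plane. §3 proves the linear bound and treats rational inverses. §§4 and 5 prove (1.3) and (1.4), and §6 discusses sharpness.

## 2. RATIONAL BARRIERS AND PLANE SYSTEMS

**A. Facets and vertex figures.** For $\mathbf x\in\operatorname{Int}(C)$ and $\mathbf z\in C$, put $\sigma_C(\mathbf x,\mathbf z)=\max_j\ell_j(\mathbf z)/\ell_j(\mathbf x)$. This is the least $t$ with $t\mathbf x-\mathbf z\in C$. Every normal barrier satisfies

$$\sigma_C(\mathbf x,\mathbf z)\le\langle g(\mathbf x),\mathbf z\rangle;\tag{2.1}$$

see [NT, (1.17) and (1.20)]. The lower bounds use self-concordance only through this inequality.

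Call a real closed rational form $\omega=\langle g,d\mathbf x\rangle$ a *barrier form* for $C$ if $g$ is homogeneous of degree $-1$ and satisfies (2.1) wherever it is defined in $\operatorname{Int}(C)$. By Cartan's formula, a closed form invariant under a flow has constant contraction with the generator of that flow. Hence $\langle g(\mathbf x),\mathbf x\rangle$ is a constant $\nu$, and $\nu\ge1$ by (2.1). Applying (2.1) to $\sigma_C(\mathbf x,\mathbf z)\mathbf x-\mathbf z$ gives

$$\langle g(\mathbf x),\mathbf z\rangle\le\nu\,\sigma_C(\mathbf x,\mathbf z).\tag{2.2}$$

Let $\deg\omega$ be the number of complex solutions of $g(\mathbf x)=\mathbf s$ for generic $\mathbf s$. By homogeneity, $\deg(-dF)=\delta_n(F)$.

**Lemma 2.1.** *Let $\omega$ be a barrier form for $C$.*

(i) *For each $j$ there is a constant $w_j\in[1,\nu-1]$ such that $\omega-w_j\,d\ell_j/\ell_j$ has no pole along $\ell_j=0$.*

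(ii) *The cone over any facet or vertex figure of $P$ has a barrier form of degree at most $\deg\omega$.*

*Proof.* Let $C_1$ be a facet or an extreme ray of $C$. Choose linear coordinates $(u,v)$ in which its span is $v=0$, and let $C_2$ be the projection of $C$ to $v$-space. Put $T_t(u,v)=(u,tv)$ and $\omega_t=T_t^*\omega$.

For $\mathbf x,\mathbf z\in\operatorname{Int}(C_1\times C_2)$, the points $T_t\mathbf x,T_t\mathbf z$ lie in $\operatorname{Int}(C)$ when $t>0$ is small, and

$$\sigma_C(T_t\mathbf x,T_t\mathbf z)\longrightarrow\sigma_{C_1\times C_2}(\mathbf x,\mathbf z).$$

The coefficients of $\omega_t$ are rational in $(u,v,t)$. By (2.1) and (2.2) they have no pole along $t=0$, and $\omega_0$ is a barrier form for $C_1\times C_2$.

The form $\omega_0$ is invariant under separate scalings of $u$ and $v$. One of these two blocks is a single coordinate $y$, so the contraction of $\omega_0$ with $y\partial_y$ is a constant $w$. The closed form $\omega_0-w\,dy/y$ has no $dy$ term and is therefore independent of $y$. Thus $\omega_0=\omega_1(u)+\omega_2(v)$. Setting either block of $\mathbf z$ to zero in (2.1) shows that $\omega_i$ is a barrier form for $C_i$. The two constants are each at least $1$ and add up to $\nu$. When $C_1$ is a facet, this is (i).

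A nondegenerate solution of the gradient equation for $\omega_0$ persists for small $t$, by the implicit function theorem. Hence $\deg\omega\ge\deg\omega_0=\deg\omega_1\deg\omega_2$. The one-dimensional factor has degree one, which gives (ii). $\square$

**B. Plane systems.** A *plane system with $m$ lines*, where $m\ge3$, consists of the following data over $\mathbf C$.

(1) A closed form $\omega=\langle G,d\mathbf x\rangle/Q$ on $\mathbf C^3$, in lowest terms. The entries of $G$ are homogeneous polynomials of degree $e$, and $\langle G,\mathbf x\rangle=\nu Q$ with $\nu\ne0$.

(2) Lines $L_j=\{\ell_j=0\}$ in $\mathbf P^2$, no three concurrent, and constants $w_j\notin\{0,\nu\}$, such that $\omega-w_j\,d\ell_j/\ell_j$ has no pole along $L_j$.

We write $\psi=[G]$ and $d=\deg\omega$. By (1), the entries of $G$ have no common factor. By (2), $\ell_j$ divides $Q$ exactly once, and

$$G=w_j\,(Q/\ell_j)\,\nabla\ell_j\quad\text{on }L_j.\tag{2.3}$$

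In particular $e\ge m-1$, and $\psi$ contracts $L_j$ to the point $[\ell_j]$. We call the $\binom m2$ points $L_i\cap L_j$ the *nodes*.

**Lemma 2.2.** *Let $F$ be a rational barrier. The restriction of $-dF$ to the cone over a generic plane $\Pi\subset\mathbf P^n$ is a plane system with $m$ lines. Its denominator has the same degree as that of $dF$, and $d\le\delta_2(F)$.*

*Proof.* Any three facet forms are linearly independent, since otherwise one would be a positive combination of the other two. So the lines cut on $\Pi$ have no triple point, and (2) follows from Lemma 2.1.

The numerator of $dF$ is a nonzero covector at a general point of each polar hypersurface, and it does not annihilate a general plane through that point. So no factor of the denominator cancels on $\Pi$.

Finally, a general fiber of the restricted map consists of $d$ points where $\psi_F|_\Pi$ meets a subspace of codimension two transversally. These points persist when the subspace is perturbed. $\square$

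## 3. RATIONAL INVERSE TRANSFORMS

We count preimages of points near $[\ell_1]$. Each line crossing $L_1$ would normally give a pole of the form induced on $L_1$, but other polar curves may cancel that pole. We show that every cancellation supplies a preimage of its own.

**Theorem 3.1.** *Every plane system with $m$ lines has $d\ge m-2$. In particular $\psi$ is dominant.*

Let $k$ be the field of Puiseux series in $y$, with $|c|=2^{-\operatorname{ord}c}$. The following lemma uses nested discs of Puiseux roots, as in the tree model of Kuo and Lu [KL].

**Lemma 3.2.** *Let $a,b\in\mathbf C(x,y)$ satisfy $a_y=b_x$ and have no pole along $y=0$. Suppose that $a(x,0)$ is not identically zero and is finite at $x_0\in\mathbf C$. If $a$, regarded as an element of $k(x)$, has a zero or a pole in the disc $|x-x_0|<1$, then it has a zero $c$ in that disc at which $b$ is finite and*

$$|y\,b(c,y)|<1.$$

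*Proof.* Define the *excess* of a set to be its number of zeros of $a$ minus its number of poles, with multiplicities. The excess of the disc is the order of $a(x,0)$ at $x_0$, so it is nonnegative.

Start with the set of zeros and poles in the disc. If it has diameter $\rho>0$, partition it by the relation $|\alpha-\beta|<\rho$, and keep a class of nonnegative excess. Repetition ends at a single point $c$, which must be a zero. Every disc about $c$ of radius less than $1$ then has nonnegative excess.

For $r>0$, extend the norm $|\sum c_iu^i|_r=\max|c_i|r^i$ multiplicatively to $k(u)$. For nonzero $h\in k(u)$, the function $\log|h|_r$ is continuous and piecewise linear in $\log r$. Its slope is the number of zeros minus poles of $h$ in the disc of radius $r$. Let $\theta=y\,d/dy$ act on coefficients, and put

$$A(u)=a(c+u,y),\qquad B(u)=y\,b(c+u,y)+(\theta c)A(u).$$

By the choice of $c$, we have $|A|_r\le|A|_1=1$ for $r\le1$. The identity $a_y=b_x$ becomes $\partial_uB=\theta A$. The operator $\theta$ does not increase norms, so

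$$|\partial_uB|_r\le1\qquad(0<r\le1).\tag{3.1}$$

We may assume $B\ne0$. Suppose that no zero or pole of $B$ has absolute value $r$, and let $s$ be the slope of $\log|B|_r$ there. Factoring $B$ gives $|u\,\partial_uB/B-s|_r<1$. If $s\ne0$, it follows that $|B|_r=r|\partial_uB|_r\le r$. Hence $|B|_r$ is locally constant wherever it exceeds $r$.

Now $|B|_1<1$, because $|b|_1\le1$ and $|\theta c|<1$. Choose $r_0<1$ with $|B|_{r_0}<r_0$. By continuity and the preceding paragraph, $|B|_r\le r_0$ for all $r\le r_0$. So $B$ is finite at $u=0$ and $|B(0)|<1$. Since $A(0)=0$, this is the assertion. $\square$

*Proof of Theorem 3.1.* Take a general point $o\in L_1$, and coordinates $(x,y,z)$ with $\ell_1=y$ and $o=(1,0,0)$. In the chart $z=1$,

$$\omega=a\,dx+(w_1/y+b)\,dy,$$

where $a_y=b_x$ and neither $a$ nor $b$ has a pole along $y=0$.

Restrict $\omega-w_1\,dy/y$ to the two-dimensional vector space $y=0$, and write the result in lowest terms as $\langle G',d\mathbf x\rangle/Q'$. Since $\langle G',\mathbf x\rangle=(\nu-w_1)Q'\ne0$, the two entries of $G'$ are coprime and have degree $\deg Q'-1$. As $o$ is general, $\langle G',o\rangle$ has $\deg Q'-1$ distinct zeros on $L_1$. None of them is a node, a zero of $Q'$, or $o$ itself.

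Suppose that $Q'$ vanishes at exactly $t$ of the $m-1$ nodes on $L_1$. Then $a(x,0)$ has at least $t-1$ zeros, and Lemma 3.2 applies at each. It also applies at each of the other $m-1-t$ nodes, since $a(x,0)$ is finite there and the crossing line gives a pole of $a$ in the disc.

We obtain at least $m-2$ distinct branches of the curve $a=0$ along which $y\to0$ and $yb\to0$. On each of them

$$\psi=[\,0:\ w_1/y+b:\ \nu-w_1-yb\,]$$

is nonconstant and tends to $[0:1:0]$. The components containing these branches therefore cover the line $o^\perp$ with total degree at least $m-2$. As $o$ varies, these lines sweep out a dense subset of the dual plane. Hence $d\ge m-2$. $\square$

**Theorem 3.3.** *A polytope has a rational barrier $F$ with $\psi_F^{-1}$ rational if and only if it is a simplex.*

*Proof.* On a simplex, the logarithmic barrier gives coordinatewise inversion. Conversely, a polytope of dimension at least three that is both simple and simplicial is a simplex. From any polytope other than a simplex, we can therefore pass repeatedly to a facet or vertex figure and reach a polygon with at least four sides. Lemma 2.1 and Theorem 3.1 give $\delta_n(F)\ge2$. $\square$

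## 4. THE GENUS OF THE TRAJECTORIES

**Theorem 4.1.** *Let $F$ be a rational barrier on a polytope with $m\ge12$ facets. Then $\gamma(F)\ge\binom{m-2}2$. Equality holds if $F=-\sum w_j\log\ell_j$ up to an additive constant. For $m\ge13$ it holds only in that case.*

**A. Resolution of a plane system.** Choose a sequence of blow-ups $\pi:X\to\mathbf P^2$ such that $\phi=\psi\circ\pi$ is a morphism. Let $H$ and $\Gamma$ be the pullbacks of general lines under $\pi$ and $\phi$. By Bertini's theorem $\Gamma$ is smooth and irreducible, and

$$H^2=1,\qquad H\cdot\Gamma=e,\qquad\Gamma^2=d.$$

The incidence equation $\langle\mathbf s,\mathbf x\rangle=0$ pulls back under $(\phi,\pi)$ to an effective divisor $I\sim H+\Gamma$. Its coefficient along a prime divisor $E$ is

$$i_E=\operatorname{ord}_EQ-\min_i\operatorname{ord}_EG_i.\tag{4.1}$$

For a common zero $p$ of the $G_i$, put $\mu_p=\min_i\operatorname{mult}_pG_i$ and $q_p=\operatorname{mult}_pQ$. Let $E_p$ and $M_p$ be the strict and total transforms of the exceptional curve of the first blow-up at $p$. Then

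$$M_p\cdot\Gamma=\mu_p,\qquad i_{E_p}=q_p-\mu_p\ge0.\tag{4.2}$$

Write $K_X=\pi^*K_{\mathbf P^2}+R$ with $R=\sum r_EE$. If $E$ lies over $p$ and $u,v$ are local coordinates at $p$, then pulling back $du\wedge dv$ gives

$$r_E\ge\operatorname{ord}_Eu+\operatorname{ord}_Ev-1.\tag{4.3}$$

Also $r_E\ge2$ unless $E=E_p$.

**B. Proof of Theorem 4.1.** First consider any plane system with $m\ge12$, and let $\gamma$ be the genus of $\Gamma$. Adjunction gives

$$2\gamma-2=(R+I-4H)\cdot\Gamma.$$

Let $v_E$ be the coefficient of $E$ in $\pi^*(\sum L_j)\sim mH$. The strict transforms of the $L_j$ are contracted by $\phi$, so they miss $\Gamma$. Therefore

$$2\gamma-2\ge\sum_pT_p,\qquad T_p=\sum_{\pi(E)=p}\Bigl(r_E+i_E-\frac4m v_E\Bigr)(E\cdot\Gamma).\tag{4.4}$$

If $p$ is not a node, then $r_E\ge\max(v_E,1)$ by (4.3). So $T_p\ge0$, with strict inequality if $\Gamma$ meets an exceptional curve over $p$.

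Let $p$ be a node. By (2.3), $\mu_p\ge1$. Put

$$V_p=\sum_{\pi(E)=p}v_E\,(E\cdot\Gamma)\ge2\mu_p.$$

Every $E$ over $p$ has $v_E\ge2$ and $r_E\ge v_E-1$. We claim that

$$T_p\ge2-8/m.\tag{4.5}$$

*Case 1: $\mu_p=1$.* By (4.2), exactly one curve $E$ over $p$ is not contracted by $\phi$, and its image is a line. The connected set $\phi(\pi^{-1}(p))$ is that line. It contains the points $[\ell_i]$ and $[\ell_j]$ belonging to the two lines through $p$, so it is $p^\perp$. Hence $i_E\ge1$, and

$$T_p\ge(1-4/m)V_p\ge2-8/m.$$

Equality requires $V_p=2$.

*Case 2: $q_p>\mu_p\ge2$.* Here $i_{E_p}\ge1$. Every $E$ over $p$ thus has $r_E+i_E\ge\max(2,v_E-1)\ge\frac23v_E$. Since $V_p\ge4$,

$$T_p\ge\frac83-\frac{16}m.$$

*Case 3: $q_p=\mu_p\ge2$.* Choose affine coordinates in which the two lines are $u=0$ and $v=0$, and write $Q=uvA$. Then $A$ has multiplicity $\mu_p-2$. By (2.3), $uA(u,0)$ vanishes to order at least $\mu_p$, so the lowest homogeneous part of $A$ is divisible by $v$. By symmetry it is divisible by $u$. Hence $\mu_p\ge4$ and $V_p\ge8$. Using $r_E\ge v_E/2$, we get

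$$T_p\ge4-\frac{32}m.$$

The bounds in Cases 2 and 3 are at least $2-8/m$ for $m\ge12$, and are larger for $m\ge13$. This proves (4.5). Summing over the nodes gives

$$2\gamma-2\ge\binom m2\Bigl(2-\frac8m\Bigr)=(m-1)(m-4),$$

which says that $\gamma\ge\binom{m-2}2$. If equality holds and $m\ge13$, then $V_p=2$ at every node and no other point contributes. In that case $me=\sum V_p=m(m-1)$, so $e=m-1$.

Now let $F$ be a rational barrier, and let $G$ denote the numerator of its gradient. By Lemma 2.2, the result just proved applies to the integral curve $\Pi\cap\{\langle G,o\rangle=0\}$, for a general plane $\Pi$ and a general $o\in\Pi$. Geometric genus is lower semicontinuous in a family of integral plane curves of fixed degree. So the bound also holds for general $o\in\mathbf P^n$, and $\gamma(F)\ge\binom{m-2}2$.

If equality holds and $m\ge13$, the denominator of $dF$ has degree $m$ and must be $\prod\ell_j$. By Lemma 2.1(i), the form $dF+\sum w_j\,d\ell_j/\ell_j$ then has polynomial coefficients. They are homogeneous of degree $-1$, so they vanish. Conversely, a weighted logarithmic barrier gives plane curves of degree $m-1$, whose genus is at most $\binom{m-2}2$. $\square$

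## 5. A QUADRATIC LOWER BOUND FOR THE DEGREE

**Theorem 5.1.** *Every barrier of logarithmic type on a polytope with $m$ facets satisfies $\delta_2(F)\ge m^2/120$.*

For such a barrier, the plane system of Lemma 2.2 has the form

$$\omega=\sum_i c_i\frac{dp_i}{p_i},\qquad Q=\prod_ip_i,\qquad G=\sum_ic_i\frac Q{p_i}\nabla p_i,\tag{5.1}$$

with distinct irreducible complex polynomials $p_i$ and constants $c_i\ne0$. The common zeros of the $G_i$ are exactly the singular points of the curve $Q=0$, and $\mu_p\ge q_p-1$ at each of them. At a smooth point of the curve, $\psi$ gives the tangent line.

Let $\kappa$ be the sum of the degrees of the curves dual to the nonlinear components of $Q=0$, and put

$$S=\sum_{p\in\operatorname{Sing}(Q)}(q_p-1).$$

The main step bounds these two quantities, whatever the residues $c_i$ are.

**Lemma 5.2.** *A plane system of the form (5.1) satisfies $\kappa\le e+d$ and*

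$$S+\kappa\le9d+17e+8.\tag{5.2}$$

We first deduce the theorem from the lemma.

*Proof of Theorem 5.1.* The curve $Q/\ell_j=0$ has degree $e$. Consider one of its branches centered on $L_j$, of multiplicity $\alpha$, meeting $L_j$ to order $\alpha+\beta$. If $\beta>0$, the branch has the form $(t^\alpha,ct^{\alpha+\beta}+\cdots)$, and its dual branch passes through $[\ell_j]$ with multiplicity $\beta$. Let $\tau_j$ be the multiplicity at $[\ell_j]$ of the union of the dual curves. Bézout's theorem gives

$$\sum_{p\in L_j}(q_p-1)=e-\tau_j.$$

No dual curve is a line. Intersecting them with the line through $[\ell_i]$ and $[\ell_j]$ therefore gives $\tau_i+\tau_j\le\kappa$, so $\sum\tau_j\le m\kappa/2$. Each point lies on at most two of the $L_j$. Hence $2S\ge me-m\kappa/2$, that is,

$$\kappa\ge2e-4S/m.$$

Together with $\kappa\le e+d$, this gives $e\le d+4S/m$. Substituting both estimates in (5.2), we obtain

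$$S-\frac{4S}m\le9d+15e+8\le24d+\frac{60S}m+8.$$

The nodes alone give $S\ge\binom m2$. For $m\ge64$ it follows that

$$d\ge\frac{(m-1)(m-64)}{48}-\frac13.\tag{5.3}$$

The right side is at least $m^2/120$ when $m\ge108$. For $3\le m\le108$, Theorem 3.1 gives $d\ge m-2\ge m^2/120$. Lemma 2.2 completes the proof. $\square$

The lemma rests on the following theorem of Miyaoka [M, §4]; see also [La]. The *volume* of a pseudoeffective divisor $N$ on a surface is the square of the positive part of its Zariski decomposition. It satisfies $\operatorname{vol}(N)\ge N^2$, and it does not decrease when an effective divisor is added to $N$.

**Miyaoka's inequality.** *Let $X$ be a smooth complex projective surface and $D$ a reduced divisor with simple normal crossings. Let $\mathcal G\subset\Omega_X^1(\log D)$ be a locally free subsheaf of rank two with $c_1(\mathcal G)$ pseudoeffective. Then*

$$\operatorname{vol}\bigl(c_1(\mathcal G)\bigr)\le3\bigl(4c_2(\mathcal G)-c_1(\mathcal G)^2\bigr).\tag{5.4}$$

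For nef $c_1$ this reads $c_1^2\le3c_2$. The general case follows from that one by twisting away half the negative part on a suitable cover, since twisting does not change $4c_2-c_1^2$.

*Proof of Lemma 5.2.* We use the notation of §4A. Choose $\pi$ to be an isomorphism away from the singular points of $Q=0$, and such that the total transform of this curve has simple normal crossings.

By (4.1), $I=\widetilde Q+I_0$, where $\widetilde Q$ is the strict transform and $I_0$ is effective and exceptional. The map $\phi$ contracts the linear components of $\widetilde Q$. By biduality it maps each other component birationally onto its dual. Thus $\Gamma\cdot\widetilde Q=\kappa$, and

$$0\le\Gamma\cdot I_0=e+d-\kappa.\tag{5.5}$$

This is the first assertion.

*Step 1: a bundle of logarithmic forms.* Choose general homogeneous coordinates $x_0,x_1,x_2$, with dual coordinates $s_0,s_1,s_2$. Let $D$ be the reduced total transform of $x_0x_1x_2Q=0$. It has simple normal crossings and contains every exceptional curve. The forms

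$$\eta_i=\omega-\nu\,dx_i/x_i\qquad(i=0,1,2)$$

are linear combinations of logarithmic differentials of rational functions whose divisors lie in $D$. So they are sections of $\Omega^1_X(\log D)$. They span it at a general point, and they satisfy $\sum s_ix_i\eta_i=0$.

The three sections $s_ix_i$ of $\mathcal O(I)$ have no common zero. Indeed, a common zero would lie on $I$, and either two of the $x_i$ or two of the $s_i$ would vanish there. For general coordinates, no coordinate point lies on $\pi(I)$ or on $\phi(I)$.

The cokernel $\mathcal E$ of $(s_ix_i):\mathcal O(-I)\to\mathcal O^3$ is therefore a vector bundle of rank two, and the $\eta_i$ embed it as a subsheaf of $\Omega^1_X(\log D)$. Its Chern classes are

$$c_1(\mathcal E)=I,\qquad c_2(\mathcal E)=I^2=1+2e+d.$$

*Step 2: enlarging the bundle.* Put $M=\sum_pM_p$, and let $Z=\max(M-I,0)$, the maximum being taken coefficient by coefficient.

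Let $E$ be a component of $Z$ over $p$, and let $u,v$ be affine coordinates centered at $p$. As logarithmic forms, $du$ and $dv$ vanish along $E$ to order at least $\operatorname{ord}_EM$. By (4.1), the coefficients of $\eta_i$ with respect to $du,dv$ have poles of order at most $i_E$. So every $\eta_i$ vanishes along $Z$ as a logarithmic form, and

$$\mathcal E(Z)\subset\Omega^1_X(\log D).$$

This bundle has $c_1=I+2Z$ and $4c_2-c_1^2=3I^2$. By (5.4),

$$(I+Z)^2\le\operatorname{vol}(I+Z)\le\operatorname{vol}(I+2Z)\le9I^2.\tag{5.6}$$

*Step 3: estimating the left side.* Write

$$(I+Z)^2=I^2+I\cdot Z+(I+Z)\cdot Z.$$

The divisor $Z$ is exceptional and $Z\ge M-I_0$. So (4.2) and (5.5) give

$$I\cdot Z=\Gamma\cdot Z\ge\sum_p\mu_p-(e+d-\kappa).$$

Next, $I+Z-M$ is effective and has no component in common with $Z$, so $(I+Z)\cdot Z\ge M\cdot Z$. The divisor $M_p$ has intersection number $-1$ with $E_p$ and $0$ with every other exceptional curve. Since $i_{E_p}=q_p-\mu_p\in\{0,1\}$, the coefficient of $E_p$ in $Z$ is $\mu_p-q_p+1$. Hence

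$$(I+Z)\cdot Z\ge-\sum_p(\mu_p-q_p+1).$$

Adding these estimates gives $(I+Z)^2\ge I^2+S+\kappa-e-d$. By (5.6),

$$S+\kappa\le8(1+2e+d)+e+d,$$

which is (5.2). $\square$

## 6. SHARPNESS OF THE DEGREE BOUND

For the logarithmic barrier, the entries of $G$ have degree $m-1$. On a generic plane they vanish simultaneously only at the nodes, and at each node they generate the maximal ideal. Bézout's theorem gives

$$\delta_2=(m-1)^2-\binom m2=\binom{m-1}2.$$

So Theorem 5.1 has the correct order for every polytope.

In contrast with the genus, $\delta_2$ is not always minimized by the logarithmic barrier. Let $P=\{x:|\langle a_i,x\rangle|\le1,\ 1\le i\le k\}$ be a polygon with $m=2k\ge6$ sides, and put

$$F=-\sum_{i=1}^k\log\bigl(x_0^2-\langle a_i,x\rangle^2\bigr)+2\log x_0.$$

With $k-1$ in place of the coefficient $2$, this is a restriction of the standard normal barrier for the epigraph of the matrix norm [NN, §5.4]. Adding $-(k-3)\log x_0$ preserves self-concordance, so $F$ is a normal barrier.

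Here $e=m$. The curve $Q=0$ has $\binom m2-k$ double points, and $k$ triple points on the line $x_0=0$. At the $i$th triple point put $u=\langle a_i,x\rangle$. The lowest part of $Q\omega$ there is a multiple of $u(u\,dx_0-x_0\,du)$. Two general trajectories therefore have double points there with a common tangent, and they meet with multiplicity at least five. Consequently

$$\delta_2(F)\le m^2-\left(\binom m2-k\right)-5k=\binom{m-1}2-1.$$

We have not determined the best constant in Theorem 5.1, nor whether that theorem holds when $dF$ has poles of higher order. We also leave open whether $\delta_k(F)$ must grow like $m^k$ for $k\ge3$ when the facets are in general position.
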